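# A short proof of strong consistency for conditional estimating equations with recurrent events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schiopu-Kratina, Liu, Alvo and Bergeron estimate the regression and overdispersion parameters of right-censored gap times from equations that involve only observed data. We give a short proof of their theorem on the existence and strong consistency of roots. The norm of the estimating function, plus a multiple of the distance to the true parameter, is minimized over a fixed ball. One inequality shows that the minimizer is consistent, and one derivative shows that it is a root. No fixed point or inverse function theorem is used, and one hypothesis is dropped. We also prove asymptotic normality. The limiting variances originally stated need a correction, as an example shows.

## 1. Introduction

### 1.1. Background

When recurrent events are followed up to a censoring time, the last gap between events is usually seen only in part. Murphy, Bentley and O'Hanesian [10] and Clement and Strawderman [4] impute this gap from a parametric model. Schiopu-Kratina, Liu, Alvo and Bergeron [11] impute it from the complete gaps of the other subjects.

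The resulting estimators are defined implicitly, so one must show that the equations have roots and that these converge to the true parameter. This is Theorem 3.1 of [11]. Its authors single it out in their Section 1.2, and their Section 6.2 describes this step as the hardest part of the theory. Its stochastic hypothesis is supplied by their Theorem 2.1.

For the proof, [11] refers to Theorem 4.2 of Balan, Dumitrescu and Schiopu-Kratina [3], which rests on a topological result about one-to-one maps. Theorem 4.3 of [5] obtains a closely related statement from Brouwer's theorem, a method going back to Aitchison and Silvey [1]. Yuan and Jennrich [13] and Jacod and Sørensen [8] use contractions, assuming that the normalized derivatives converge uniformly.

### 1.2. Our contribution

We prove Theorem 3.1 of [11] in full, without its hypothesis S(i). The idea is to construct a consistent sequence first and to check afterwards that it solves the equations. We also prove Theorem 2.1 of [11], without bounded weights, by interchanging two sums.

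The descent step is adapted from Ekeland's proof of an inverse function theorem [6, Theorem 2]. In finite dimensions, adding a multiple of the distance can replace his variational principle; this device is due to Hiriart-Urruty [7]. Neither result is invoked below. Our observation is that a penalty centred at the true parameter delivers consistency before any derivative is examined.

The interchange of sums also gives asymptotic normality. It shows that Proposition 4.1 and Theorems 4.2 and 4.3 of [11] are false as stated, because their variances omit the sampling error of the imputed values. We prove corrected versions.

Section 2 treats the model and the estimating functions, and Section 3 contains the main proof. Section 4 states the normality results, which are proved in Appendix A, and gives the counterexample. Section 5 compares the methods. Theorems carry the same numbers as their counterparts in [11].

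## 2. The model and basic assumptions

### 2.1. Model assumptions

Subjects are independent and identically distributed. Subject $i$ has event times $0=S_{i0}<S_{i1}<\cdots$, gap times $Y_{ij}=S_{ij}-S_{i,j-1}$, covariates $x_{ij}$ and a censoring time $C_i>0$. Let $\mathcal F_{ij}$ be generated by $S_{i0},\dots,S_{ij}$ and $x_{i1},\dots,x_{i,j+1}$. Adjoining the events $\{S_{il}\le C_i\}$ and $\{S_{il}=C_i\}$, $l\le j$, gives a larger $\sigma$-field $\mathcal G_{ij}$.

The parameter is $\eta=(\theta,\sigma^2)\in K\subset\mathbb R^{p+1}$. Probabilities refer to the true value $\eta_0$, an interior point of $K$. The model is

$$
E[Y_{ij}\mid\mathcal F_{i,j-1}]=\mu_{ij}(\theta_0),\qquad \operatorname{var}[Y_{ij}\mid\mathcal F_{i,j-1}]=\sigma_0^2V_{ij}^2(\theta_0). \tag{2.1}
$$

The functions $\mu_{ij}(\theta)$ and $V_{ij}(\theta)>0$, and the weights $b_{ij}(\eta)$ below, are known and $\mathcal F_{i,j-1}$-measurable. Two assumptions from [11] are in force whenever we discuss this model.

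**(A)** Both equalities in (2.1) remain true with $\mathcal G_{i,j-1}$ in place of $\mathcal F_{i,j-1}$.

**(T2)** For some nonrandom $m$, $C_i\le S_{im}$ a.s.

Sums over $i$ run from $1$ to $n$, and sums over $j$ from $1$ to $m$. A fraction with denominator zero is read as zero. Put

$$
I_{ij}^{obs}=I\{S_{ij}\le C_i\},\qquad I_{ij}^{cen}=I\{S_{i,j-1}<C_i<S_{ij}\},\qquad N_{nj}=\sum_iI_{ij}^{cen},
$$

and let $f_{ij}=V_{ij}^{-1}\,\partial\mu_{ij}/\partial\theta$ and $Z_{ij}=(Y_{ij}-\mu_{ij})/V_{ij}$. We treat the equations for $\theta$ ($k=1$) and for $\sigma^2$ ($k=2$) together, using the weights and residuals

$$
(w_{ij},e_{ij})=\begin{cases}(f_{ij},\,Z_{ij}),&k=1,\\ (b_{ij},\,Z_{ij}^2-\sigma^2),&k=2.\end{cases}
$$

They are differentiable in $\eta$, and are evaluated at $\eta_0$ when no argument is shown. Their means over censored gaps are

$$
\bar w_j=\frac{E[w_{1j}I_{1j}^{cen}]}{E[I_{1j}^{cen}]},\qquad \bar e_j=\frac{E[e_{1j}I_{1j}^{cen}]}{E[I_{1j}^{cen}]}.
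$$

The next two conditions refer to a given $k$.

**(B)** $I_{ij}^{cen}E[e_{ij}\mid\mathcal O_i]=I_{ij}^{cen}\,\bar e_j$, where $\mathcal O_i=\sigma(w_{il}I_{il}^{cen},\,I_{il}^{cen}:l\ge1)$.

**(M$_s$)** For $j\le m$, the variables $w_{1j}$, $e_{1j}$ and $w_{1j}e_{1j}$ have finite moments of order $s$.

Condition (B) is $(B_{f(\theta)})$ of [11] when $k=1$, and $(B_{b(\eta)})$ when $k=2$. The hypotheses of Theorem 2.1 of [11] imply (M$_1$) for both values of $k$. Those of its Theorem 4.1 imply (M$_2$) for $k=1$.

### 2.2. Observed estimating functions

The estimators of [11] are roots of the functions (2.17) and (2.19) of that paper, which we write as

$$
\hat g_{n,k}(\eta)=\sum_{i,j}w_{ij}(\eta)\left[e_{ij}(\eta)I_{ij}^{obs}-I_{ij}^{cen}\,\frac{\sum_{l=1}^ne_{lj}(\eta)I_{lj}^{obs}}{N_{nj}-k+1}\right]. \tag{2.2}
$$

The function $\hat g_{n,1}$ depends on $\theta$ alone. With $e_{ij}^*=e_{ij}I_{ij}^{obs}+\bar e_jI_{ij}^{cen}$, the two auxiliary functions of [11], evaluated at $\eta_0$, are

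$$
g_{n,k}=\sum_{i,j}w_{ij}e_{ij}(I_{ij}^{obs}+I_{ij}^{cen}),\qquad g_{n,k}^{obs}=\sum_{i,j}w_{ij}e_{ij}^*.
$$

**Theorem 2.1.** *Under (B) and (M$_1$), each of $n^{-1}g_{n,k}$, $n^{-1}g_{n,k}^{obs}$ and $n^{-1}\hat g_{n,k}(\eta_0)$ tends to zero a.s. In particular, so do their differences.*

*Proof.* Both $w_{ij}$ and $I_{ij}^{obs}+I_{ij}^{cen}=I\{S_{i,j-1}<C_i\}$ are $\mathcal G_{i,j-1}$-measurable, and $E[e_{ij}\mid\mathcal G_{i,j-1}]=0$ by (A). Hence $e_{ij}(I_{ij}^{obs}+I_{ij}^{cen})$ and its product with $w_{ij}$ have mean zero. By (B), neither mean changes when $e_{ij}I_{ij}^{cen}$ is replaced by $\bar e_jI_{ij}^{cen}$. Thus

$$
E[e_{ij}^*]=0,\qquad E[w_{ij}e_{ij}^*]=0, \tag{2.3}
$$

and the strong law of large numbers (SLLN) gives the first two limits.

Let $\hat w_{nj}=\sum_iw_{ij}I_{ij}^{cen}/(N_{nj}-k+1)$. Almost surely, either $N_{nj}\to\infty$ or $N_{nj}=0$ for all $n$. In both cases $\hat w_{nj}\to\bar w_j$, and $\sum_i(w_{ij}-\hat w_{nj})I_{ij}^{cen}=-(k-1)\hat w_{nj}$ for large $n$. Interchanging the sums over $i$ and $l$ in (2.2) therefore gives, for large $n$,

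$$
\hat g_{n,k}(\eta_0)=\sum_{i,j}(w_{ij}-\hat w_{nj})e_{ij}I_{ij}^{obs}
=\sum_{i,j}(w_{ij}-\hat w_{nj})e_{ij}^*+(k-1)\sum_j\bar e_j\hat w_{nj}. \tag{2.4}
$$

The last sum is a.s. bounded in $n$, so (2.3) and the SLLN give the third limit. ∎

The centring in (2.4) resembles that of the Cox score in Andersen and Gill [2], with the subjects censored in gap $j$ in the role of the risk set.

## 3. Strong consistency

### 3.1. General results

Let $q_n$ be random $\mathbb R^d$-valued functions, differentiable on a fixed closed ball $B\subset\mathbb R^d$ centred at $\eta_0$. Put $\mathcal D_n(\eta)=-\partial q_n(\eta)/\partial\eta^T$. Vectors carry the Euclidean norm, and $|||A|||=\sup\{|\lambda^TA\lambda|:\lambda\in\mathbb R^d,\ \|\lambda\|=1\}$. The conditions keep their labels from [11].

**Theorem 3.1.** *Suppose that the following hold a.s.*

**(LN)** $n^{-1}q_n(\eta_0)\to0$.

**S(ii)** $\displaystyle\lim_{r\to0}\limsup_{n\to\infty}\sup_{\|\eta-\eta_0\|\le r}n^{-1}|||\mathcal D_n(\eta)-\mathcal D_n(\eta_0)|||=0$.

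**S(iii)** *For a random variable $C_0>0$ and a random integer $n_1$, we have $n^{-1}|\lambda^T\mathcal D_n(\eta_0)\lambda|\ge C_0$ whenever $n\ge n_1$ and $\|\lambda\|=1$.*

*Then there are random vectors $\hat\eta_n$ and a random integer $n_0$ such that, a.s., $\hat\eta_n\to\eta_0$ and $q_n(\hat\eta_n)=0$ for all $n\ge n_0$.*

*Proof.* Put $c=C_0/2$, and let $\hat\eta_n$ minimize the continuous function

$$
\Phi_n(\eta)=n^{-1}\|q_n(\eta)\|+c\,\|\eta-\eta_0\|
$$

over $B$, with ties broken lexicographically (Remark 3.1). Fix an outcome at which the hypotheses hold. Consistency follows from (LN):

$$
c\,\|\hat\eta_n-\eta_0\|\le\Phi_n(\hat\eta_n)\le\Phi_n(\eta_0)=n^{-1}\|q_n(\eta_0)\|\longrightarrow0. \tag{3.1}
$$

Hence, for all large $n$, the point $\hat\eta_n$ is interior to $B$ and, by S(ii) and S(iii), $n^{-1}|\lambda^T\mathcal D_n(\hat\eta_n)\lambda|>c$ for every unit vector $\lambda$.

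Suppose that $q_n(\hat\eta_n)\ne0$ for such an $n$. Take $\lambda=q_n(\hat\eta_n)/\|q_n(\hat\eta_n)\|$, which is the gradient of the norm at $q_n(\hat\eta_n)$, and put $\alpha=n^{-1}\lambda^T\mathcal D_n(\hat\eta_n)\lambda$. The chain rule and the triangle inequality give

$$
\Phi_n(\hat\eta_n+t\lambda)-\Phi_n(\hat\eta_n)\le-\alpha t+c|t|+o(|t|)\qquad(t\to0).
$$

Since $|\alpha|>c$, the right side is negative for small $t$ of the same sign as $\alpha$. This contradicts minimality. So $q_n(\hat\eta_n)=0$ for all large $n$, and we let $n_0$ be the first index from which this holds. ∎

**Remark 3.1.** Measurability of a minimizer is standard [9, Lemma 2], and can be checked directly. Let $\xi$ be the least first coordinate of a minimizer of $\Phi_n$. Then $\xi\le a$ exactly when the infimum of $\Phi_n$ over $B\cap\{\eta^{(1)}\le a\}$ equals its infimum over $B$. Both can be taken over countable dense sets, so $\xi$ is measurable. Adding $|\eta^{(1)}-\xi|$ to $\Phi_n$ retains just the minimizers with first coordinate $\xi$. Repeating this for each coordinate shows that $\hat\eta_n$, and hence $n_0$, is measurable.

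**Remark 3.2.** Theorem 3.1 of [11] also assumes S(i), a positive lower bound for $|\lambda^T\mathcal D_n(\eta)\lambda|$ near $\eta_0$. It further takes $q_n$ to be a sum of square integrable, continuously differentiable terms. None of this was used.

**Remark 3.3.** The root does not depend on the construction. If $q_n$ has two distinct roots in $B$, let $\lambda$ be the unit direction of the segment joining them. Rolle's theorem for $\lambda^Tq_n$ gives a point of the segment where $\lambda^T\mathcal D_n\lambda=0$. Near $\eta_0$ and for large $n$, S(ii) and S(iii) exclude this. Thus any two strongly consistent sequences of roots eventually coincide a.s.

### 3.2. The estimators of $\theta_0$ and $\sigma_0^2$

For the overdispersion parameter we use the following condition. It combines the equicontinuity and convergence hypotheses of Theorem 4.3 of [11].

**(D$_\sigma$)** There are a nonrandom row vector $\mathcal D_3$ and a constant $\mathcal D_2\ne0$ such that, a.s., $-n^{-1}\partial\hat g_{n,2}(\eta_n)/\partial\eta^T\to(\mathcal D_3,\mathcal D_2)$ for every sequence $\eta_n\to\eta_0$.

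**Corollary 3.1.** *Assume (B) and (M$_1$) for $k=1$, and S(ii) and S(iii) for $\hat g_{n,1}$. Then there are random vectors $\hat\theta_n$ such that, a.s.,*

$$
\hat\theta_n\to\theta_0,\qquad \hat g_{n,1}(\hat\theta_n)=0\ \text{ for large }n. \tag{3.2}
$$

*If (B) and (M$_1$) also hold for $k=2$, and (D$_\sigma$) holds, there are random variables $\hat\sigma_n^2$ such that, a.s.,*

$$
\hat\sigma_n^2\to\sigma_0^2,\qquad \hat g_{n,2}(\hat\theta_n,\hat\sigma_n^2)=0\ \text{ for large }n. \tag{3.3}
$$

*Proof.* Work on balls about $\theta_0$ and $\sigma_0^2$ whose product lies in $K$. Theorem 2.1 supplies (LN) for $\hat g_{n,1}$, so Theorem 3.1 gives (3.2).

For (3.3), apply Theorem 3.1 to $q_n(s)=\hat g_{n,2}(\hat\theta_n,s)$. Condition (D$_\sigma$) gives S(ii), and S(iii) with $C_0=|\mathcal D_2|/2$. With the mean value theorem it also gives $n^{-1}q_n(\sigma_0^2)=n^{-1}\hat g_{n,2}(\eta_0)+O(\|\hat\theta_n-\theta_0\|)$. So (LN) follows from Theorem 2.1. ∎

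## 4. The asymptotic normality of estimators

### 4.1. The asymptotic normality of $\hat\theta_n$

For each $k$, define

$$
u_{i,k}=\sum_jw_{ij}e_{ij}^*,\qquad \psi_{i,k}=\sum_j(w_{ij}-\bar w_j)e_{ij}^*.
$$

The variances in [11] are computed from $u_{i,k}$. For the empirical functions (2.2) and their roots, $u_{i,k}$ must be replaced by $\psi_{i,k}$.

**Theorem 4.1.** *Under (B) and (M$_2$), $n^{-1/2}g_{n,k}^{obs}\to N(0,E[u_{1,k}u_{1,k}^T])$ in distribution, whereas*

$$
n^{-1/2}\hat g_{n,k}(\eta_0)=n^{-1/2}\sum_i\psi_{i,k}+o_P(1)\ \longrightarrow\ N\big(0,E[\psi_{1,k}\psi_{1,k}^T]\big). \tag{4.1}
$$

The derivative condition for $\theta$ is the following.

**(D$_\theta$)** There is a nonrandom invertible matrix $\mathcal D_1$ such that, a.s., $-n^{-1}\partial\hat g_{n,1}(\theta_n)/\partial\theta^T\to\mathcal D_1$ for every sequence $\theta_n\to\theta_0$.

This combines the convergence assumed in Theorem 4.2 of [11] with S(ii) read in a matrix norm. That paper treats $|||\cdot|||$ and the matrix norm as interchangeable, and its normality proof uses this reading. The two differ, since $|||\cdot|||$ vanishes on skew-symmetric matrices. Our Theorem 3.1 holds under either reading.

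**Theorem 4.2.** *Assume (D$_\theta$), and (B) and (M$_2$) for $k=1$. If $\hat\theta_n$ satisfies (3.2), then, in distribution,*

$$
n^{1/2}(\hat\theta_n-\theta_0)\to N\big(0,\ \mathcal D_1^{-1}E[\psi_{1,1}\psi_{1,1}^T](\mathcal D_1^{-1})^T\big).
$$

### 4.2. The asymptotic normality of $\hat\sigma_n^2$

A finite limiting variance requires a moment condition on the squared residuals. None is stated in [11], and we use (M$_2$).

**Theorem 4.3.** *In addition to the hypotheses of Theorem 4.2, assume (D$_\sigma$), and (B) and (M$_2$) for $k=2$. If $\hat\sigma_n^2$ satisfies (3.3), then, in distribution,*

$$
n^{1/2}(\hat\sigma_n^2-\sigma_0^2)\to N\big(0,\ \mathcal D_2^{-2}E[(\psi_{1,2}-\mathcal D_3\mathcal D_1^{-1}\psi_{1,1})^2]\big).
$$

### 4.3. The need for centring

The proof of Proposition 4.1 in [11] treats $n^{-1/2}\sum_if_{ij}(\theta_0)I_{ij}^{cen}$ as convergent in distribution. This sum is not centred, and it diverges unless $\bar w_j=0$. When all the $\bar w_j$ vanish, our variances agree with those of [11]. Otherwise they can differ in either direction.

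**Example 4.1.** Fix $a\ne1$. Let each subject have one covariate $x_i$, equal to $1$ or $a$ with probability $1/2$ each. Put $\Delta_i=I\{x_i=1\}$ and $C_i=7(1+\Delta_i)$. Let

$$
Y_{ij}=10+\theta x_i+\sigma\varepsilon_{ij},\qquad V_{ij}=1,\qquad b_{ij}=f_{ij}=x_i,
$$

where the $\varepsilon_{ij}$ are uniform on $[-\sqrt3,\sqrt3]$ and independent of each other and of the covariates. Take $\eta_0=(0,1)$, and a closed ball $K$ about it so small that $7<Y_{ij}<13$ throughout $K$.

If $\Delta_i=0$, the first gap is censored. If $\Delta_i=1$, the first gap is observed and the second is censored. So (T2) holds with $m=2$. The censoring times, indicators and weights are functions of $x_i$, so (A) and (B) hold, with $\bar e_j=0$. The weights and residuals are bounded, so every integrability condition holds too.

Under $\eta_0$, once $N_{n1}\ge2$, (2.2) becomes

$$
\hat g_{n,1}(\theta)=(1-a)\sum_i\Delta_i(\varepsilon_{i1}-\theta),
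$$

$$
\hat g_{n,2}(\eta)=\Big(1-\frac{aN_{n1}}{N_{n1}-1}\Big)\sum_i\Delta_i\big[(\varepsilon_{i1}-\theta)^2-\sigma^2\big].
$$

By the SLLN, (D$_\theta$) and (D$_\sigma$) hold with $\mathcal D_1=\mathcal D_2=(1-a)/2$ and $\mathcal D_3=0$. The affine function $\hat g_{n,1}$ satisfies (LN) and S(i)–S(iii). All hypotheses of Theorems 4.2 and 4.3 of [11] are therefore met.

The roots $\hat\theta_n$ and $\hat\sigma_n^2$ are the sample mean and sample variance of those $\varepsilon_{i1}$ with $\Delta_i=1$, which form a proportion tending to $1/2$. Their limiting variances are thus $2$ and $2\operatorname{var}(\varepsilon_{11}^2)=8/5$, whatever the value of $a$. This agrees with our theorems, because

$$
u_{1,1}=\Delta_1\varepsilon_{11},\qquad u_{1,2}=\Delta_1(\varepsilon_{11}^2-1),\qquad \psi_{1,k}=(1-a)u_{1,k}.
$$

The formulas of [11] give these two variances divided by $(1-a)^2$. They are too small by a factor of four when $a=3$, and too large by that factor when $a=1/2$.

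## 5. Comparison with similar results and conclusion

The earlier proofs control $q_n$ on a small ball or on its boundary, apply an existence theorem there, and then shrink the ball. The argument of [3], adopted in [11], needs injectivity and a topological result. That of [5] needs a mean value expansion, a sign condition on a sphere and Brouwer's theorem. The contraction argument of [8] needs an inverse matrix and control of the derivative in operator norm, which S(ii) as written does not provide. One could also minimize $\|q_n\|^2$, as in the textbook proof of the inverse function theorem [12]. That still requires a mean value estimate to keep the minimizer off the boundary.

The penalty in $\Phi_n$ removes these steps. Inequality (3.1) keeps the minimizer off the boundary, proves consistency, and gives the bound $\|\hat\eta_n-\eta_0\|\le2\|q_n(\eta_0)\|/(nC_0)$. The function $q_n$ is then differentiated at one point and in one direction. The only analytic facts required are the chain rule and the existence of a minimum on a compact set.

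On the stochastic side, identity (2.4) reduces the imputed estimating functions to centred i.i.d. sums. It yields both (LN) and the correct limiting variances.

## Appendix A. Proofs of asymptotic normality

### A.1. Proof of Theorem 4.1

By (2.3) and (M$_2$), each of $u_{i,k}$, $\psi_{i,k}$ and $e_{ij}^*$ is a centred, square integrable i.i.d. sequence in $i$. Since $g_{n,k}^{obs}=\sum_iu_{i,k}$, the first assertion is the central limit theorem. By (2.4), a.s.,

$$
n^{-1/2}\Big(\hat g_{n,k}(\eta_0)-\sum_i\psi_{i,k}\Big)=\sum_j(\bar w_j-\hat w_{nj})\Big(n^{-1/2}\sum_ie_{ij}^*\Big)+O(n^{-1/2}).
$$

In each of the $m$ products, the first factor tends to zero a.s. and the second is bounded in probability. This proves the expansion in (4.1), and the central limit theorem gives its limit. ∎

### A.2. Proof of Theorem 4.2

Apply the mean value theorem to each component of $\hat g_{n,1}$ between $\theta_0$ and $\hat\theta_n$. By (3.2) and (D$_\theta$), a.s. for large $n$,

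$$
n^{-1/2}\hat g_{n,1}(\theta_0)=(\mathcal D_1+o(1))\,n^{1/2}(\hat\theta_n-\theta_0).
$$

Since $\mathcal D_1$ is invertible, (4.1) gives

$$
n^{1/2}(\hat\theta_n-\theta_0)=\mathcal D_1^{-1}n^{-1/2}\sum_i\psi_{i,1}+o_P(1). \tag{A.1}
$$

The central limit theorem completes the proof. ∎

### A.3. Proof of Theorem 4.3

In the same way, (3.2), (3.3) and (D$_\sigma$) give

$$
n^{-1/2}\hat g_{n,2}(\eta_0)=(\mathcal D_3+o(1))\,n^{1/2}(\hat\theta_n-\theta_0)+(\mathcal D_2+o(1))\,n^{1/2}(\hat\sigma_n^2-\sigma_0^2).
$$

Substituting (4.1) and (A.1), we obtain

$$
n^{1/2}(\hat\sigma_n^2-\sigma_0^2)=\mathcal D_2^{-1}n^{-1/2}\sum_i\big(\psi_{i,2}-\mathcal D_3\mathcal D_1^{-1}\psi_{i,1}\big)+o_P(1).
$$

The summands are centred, square integrable and i.i.d., so the central limit theorem applies. ∎

## References

[1] Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* **29**, 813–828.

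[2] Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

[3] Balan, R. M., Dumitrescu, L. and Schiopu-Kratina, I. (2008). The asymptotically optimal estimating equation for longitudinal data. Strong consistency. arXiv:0807.2090.

[4] Clement, D. Y. and Strawderman, R. L. (2009). Conditional GEE for recurrent event gap times. *Biostatistics* **10**, 451–467.

[5] Dumitrescu, L. and Schiopu-Kratina, I. (2020). Asymptotic results with estimating equations for time-evolving clustered data. arXiv:2011.14017.

[6] Ekeland, I. (2011). An inverse function theorem in Fréchet spaces. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **28**, 91–105. arXiv:1011.1288.

[7] Hiriart-Urruty, J.-B. (1983). A short proof of the variational principle for approximate solutions of a minimization problem. *Amer. Math. Monthly* **90**, 206–207.

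[8] Jacod, J. and Sørensen, M. (2018). A review of asymptotic theory of estimating functions. *Stat. Inference Stoch. Process.* **21**, 415–434. arXiv:1711.10900.

[9] Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40**, 633–643.

[10] Murphy, S. A., Bentley, G. R. and O'Hanesian, M. A. (1995). An analysis for menstrual data with time-varying covariates. *Stat. Med.* **14**, 1843–1857.

[11] Schiopu-Kratina, I., Liu, H. Y., Alvo, M. and Bergeron, P.-J. (2021). Estimation for recurrent events through conditional estimating equations. arXiv:2109.03932.

[12] Spivak, M. (1965). *Calculus on Manifolds.* Benjamin, New York.

[13] Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. *J. Multivariate Anal.* **65**, 245–260.
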